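# On Incremental Learning of Dispersed and Choice Iteration from Incomplete Structures and from Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Béchet, Dikovsky and Foret proved that $K$-star revealing Categorial Dependency Grammars (CDG) with dispersed or choice iteration are incrementally learnable from fully annotated dependency structures. We show that much less annotation suffices. First, incremental learning remains possible when each label stands for boundedly many projective dependency names and a bounded part of the discontinuous dependencies is erased. It becomes impossible as soon as a label may stand for two discontinuous dependency names, although learning in the limit survives. Second, for each fixed inventory of types and an unbounded vocabulary, these grammars are incrementally learnable from plain strings, in polynomial time and from polynomial data.

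**Keywords:** Grammatical inference, Categorial dependency grammar, Incremental learning, Iterated types, Partial annotation.

## 1 Introduction

A class of grammars is *learnable* in the sense of Gold [12] if some algorithm, given the examples generated by a grammar of the class in any order, eventually settles on a grammar generating the same examples. Much depends on what an example reveals. Classical categorial grammars with at most $k$ types per word are learnable both from function-argument structures and from strings [15]. However, the associated consistency problems are NP-hard (see [9]), and fast learners from strings concern narrow classes, such as rigid grammars over two letters [19].

Categorial Dependency Grammars (CDG) [11] generate dependency structures (DS) with projective and discontinuous dependencies. Their iterated types express the repeatable dependencies of Mel'čuk [18], and they also obstruct learning: even rigid CDG are not learnable from DS [2], in contrast with the iteration-free grammars of [4]. Béchet, Dikovsky and Foret therefore introduced *$K$-star revealing* grammars, in which a dependency that can be repeated $K$ times can be repeated freely. They treated consecutive repetition in [2], and dispersed and choice iteration in [3]. The main theorems of [3] state that the last two classes are *incrementally* learnable from DS: the hypotheses grow, cover the data and never overgeneralize. Béchet and Foret later studied iterated sequences and a syntactic variant of the condition [5, 6, 7].

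These incremental algorithms read off the example the exact name of every dependency at a word. A treebank need not supply this information. Its labels may be coarser than the names used by the grammar, it may omit discontinuous dependencies, and a raw corpus has no annotation at all. The closest earlier statement on weaker data that we know is Remark 3 of [3]. It asserts learnability from strings when potentials are bounded, without incrementality and without complexity bounds.

We strengthen the theorems of [3] by weakening their data. Both iterations may occur in the same type.

- **Incomplete structures (Theorem 1).** Let a label cover at most $h$ projective names or at most $g$ discontinuous names, and let $e$ bound the part of the grammar that produces erased discontinuous dependencies. The class is learnable exactly when $h,g,e$ are finite. It is *incrementally* learnable exactly when, in addition, $g=1$. There is no bound on the vocabulary, the number of labels, the number of types per word or the visible potentials. The theorems of [3] are the case $h=g=1$, $e=0$.
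- **Strings (Theorem 2).** For fixed names and bounded potentials, the grammars are incrementally learnable from strings, in polynomial time and from a characteristic sample polynomial in the vocabulary. None of these bounds can be removed.

Several ingredients are known. The finiteness argument is a form of Angluin's finite thickness [1]. Incremental learning is essentially strong-monotonic learning, which Lange and Zeugmann [16] characterized by finite certifying sets. Intersecting all consistent hypotheses is the closure algorithm (see [14]). Splitting labels into hidden names is familiar from statistical parsing [17], and comparing words by their contexts from distributional learning [8]. The efficiency criterion follows de la Higuera [13]. The impossibility proof uses a theorem of Czerwiński, Hofman and Zetzsche on Petri nets [10].

Section 2 defines the grammars and Section 3 the learning model. Section 4 treats incomplete structures and Section 5 treats strings. The main proofs are in the Appendix.

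## 2 Categorial Dependency Grammars with Both Iterations

### 2.1 Categorial Dependency Grammars

We use *local names*, among which is the axiom $S$, and *valency names*. Anchors count as local names, as they do in the algorithms of [3]. A valency name $v$ gives two pairs of brackets: $\nearrow v$ is closed by $\searrow v$, and $\swarrow v$ is closed by $\nwarrow v$. They produce rightward and leftward arcs respectively.

A *potential* is a string of such brackets. As the notion of vicinity in [3] presupposes, no word depends on itself, so no potential closes a bracket that it has opened. A potential can therefore be treated as a multiset, with its closing brackets written first.

**Definition 1.** *A* side *consists of a finite set $B$ of local names, its* dispersed iteration*, and a list of items. An item is a local name, called* plain*, or a* choice iteration *$A^*$, where $A$ is a finite set of local names. The side denotes the concatenation of its items, shuffled with $B^*$.*

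*A* type *$[\alpha\backslash d/\beta]^P$ consists of two sides $\alpha,\beta$, a local name $d$, its* head*, and a potential $P$. A CDG assigns a finite set of types to each word of a finite vocabulary.*

We use the calculus of [3, 11] through the structures it produces. Its elimination rules build a projective tree. Its "first available" rule matches each kind of bracket separately, in the usual way.

**Definition 2.** *A* DS *on a sentence consists of:*

- *a projective tree on the positions, whose arcs carry local names;*
- *a multiset of* discontinuous *arcs between distinct positions, which carry valency names, such that two arcs with the same name and direction never have spans $[i,j]$ and $[k,l]$ with $i<k<j<l$.*

*The* vicinity *of a position is $(u,d,u',P)$. Here $d$ is its incoming local name ($S$ at the root), $u$ and $u'$ list its outgoing local names on the left and on the right in order of elimination, and $P$ is the multiset of ends of discontinuous arcs at the position. The vicinity is an* instance *of $[\alpha\backslash d/\beta]^P$ if $u\in\alpha$ and $u'\in\beta$.*

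*$\Delta(G)$ is the set of DS in which each vicinity is an instance of a type that $G$ assigns to the word concerned. $L(G)$ is the set of their sentences. Grammars with the same $\Delta$ are* strongly equivalent.

A *chain* is a tree in which each position but the last governs the next one.

### 2.2 Revealing Grammars

Fix an integer $K\ge2$.

**Definition 3.** *A side is* normal *if:*

1. *every name occurs fewer than $K$ times as a plain item;*
2. *no plain item belongs to an iteration of the side;*
3. *no two choice iterations are adjacent.*

*A type or a CDG is normal if all its sides are. A CDG is* $K$-star revealing *if it is strongly equivalent to a normal CDG.*

By distributing the dispersed set, we write a normal side in the *standard form*
$$A_0^*\,a_1\,A_1^*\cdots a_m\,A_m^* ,$$
where the $A_i$ may be empty. Sides with the same standard form are identified. A purely dispersed side has $A_0=\dots=A_m$. Over $n$ names we have $m\le(K-1)n$, so **there are finitely many normal sides over a finite set of names**, and they can be listed.

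In [3], a grammar is revealing if adding certain generalizations of its types leaves $\Delta$ unchanged. In the dispersed case, a name that is plain at least $K$ times is moved to the dispersed set. In the choice case, the plain occurrences of $d$ become $d^*$ if there are at least $K$ of them or if $d$ is iterated on that side, and adjacent iterations are merged. The remaining rules only shrink iterations.

We read the dispersed types of [3] as satisfying condition 2. The algorithm given there needs this, since it would otherwise generalize the target type $[\{d^*\}\backslash d\backslash S]$ to $[\{d^*\}\backslash S]$. Remark 2 covers the other reading.

**Proposition 1.** *Every dispersed or choice $K$-star revealing CDG in the sense of [3] is strongly equivalent to a normal CDG of the same kind, with the same names and potentials. Conversely, normal CDG of either kind are revealing in the sense of [3].*

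*Proof.* Apply the generalizations above to each type as long as they change it. This terminates, loses no instance and gives a normal type. The resulting grammar generates at least $\Delta(G)$, and at most what the full generalization of $G$ generates, which is $\Delta(G)$. Conversely, only the shrinking rules can change a normal type. They preserve normality and add no instance. ∎

## 3 Incremental Learning

**Learning.** Let $\Psi(G)$ be the set of *observations* of $G$, for instance $\Delta(G)$ or $L(G)$. A *training sequence* for $G$ is an infinite sequence $\sigma$ with range $\Psi(G)$, and $\sigma[i]$ is its prefix of length $i$. An algorithm $\mathcal A$ *learns* a class if, for every $G$ in the class and every training sequence for $G$, the CDG $H_i=\mathcal A(\sigma[i])$ are all defined and are eventually equal to one grammar $H$ with $\Psi(H)=\Psi(G)$.

A class is not learnable if its observation sets include a strictly increasing infinite sequence and its union. Such a union is called a *limit point* (see [15]).

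**Definition 4.** *A learner is* incremental *if, for all such $G$, $\sigma$ and $i$, it is*

1. monotonic*: $\Psi(H_i)\subseteq\Psi(H_{i+1})$;*
2. faithful*: $\Psi(H_i)\subseteq\Psi(G)$;*
3. expansive*: every member of $\sigma[i]$ is in $\Psi(H_i)$.*

In [3], monotonicity refers to a chosen partial order compatible with inclusion. To obtain that form, retain each hypothesis until an example falls outside it. Every change then strictly enlarges the observation set.

A finite sequence begins a training sequence for every grammar that generates its members. This gives a fact used several times below.

> **(F)** The hypothesis $H$ of a faithful learner on a sample $X$ satisfies $\Psi(H)\subseteq\Psi(G)$ for *every* $G$ in the class with $X\subseteq\Psi(G)$.

Our hypotheses are always normal CDG, but they may use more names than the targets are allowed. This does not happen in the setting of [3], and it is unavoidable in general (Proposition 2).

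## 4 Incremental Learning from Incomplete Structures

We now regard each name as a pair of a *label* and a positive integer *index*. The axiom has a fixed label and index 1. One valency label is *silent*, and the others are *visible*.

**Definition 5.** *The* incomplete DS *of a DS is obtained by deleting its silent arcs and replacing every remaining name by its label. $\Phi(G)$ is the set of incomplete DS of the members of $\Delta(G)$.*

*Let $1\le h,g\le\infty$ and $0\le e\le\infty$. The class $\mathcal{CDG}^K(h,g,e)$ consists, up to strong equivalence, of the normal CDG in which:*

- *local names have index at most $h$;*
- *visible valency names have index at most $g$;*
- *silent names have index at most $e$, and each potential has at most $e$ silent brackets.*

For instance, with $h=2$ the grammar may distinguish singular from plural subjects while the treebank only says "subject". If all local names share one label, the projective tree is unlabelled. If all valency names are silent, only that tree is seen. The class $\mathcal{CDG}^K(1,1,0)$ consists of all $K$-star revealing CDG, observed through their complete DS.

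**Theorem 1.** *Let the observations be incomplete DS.*

1. *$\mathcal{CDG}^K(h,g,e)$ is learnable if and only if $h$, $g$ and $e$ are finite.*
2. *It is incrementally learnable if and only if $h$ and $e$ are finite and $g=1$.*

*In the incremental case, a single algorithm with parameters $K,h,e$ suffices. On every sample, its hypothesis generates all observations generated by the hypothesis of any faithful learner. For $g\ge2$ there is no faithful learner, whatever CDG it uses as hypotheses.*

The proof is in the Appendix. To describe the algorithm, let $h,g,e$ be finite. The *signature* $\Sigma(X)$ of a finite sample $X$ consists of its words, its labels (including that of $S$), and the largest number $p$ of ends of discontinuous arcs at one position.

Let $\mathcal G(\Sigma)$ be the set of normal CDG that respect the bounds $h,g,e$, use only the words and labels of $\Sigma$ and the silent label, and have at most $p$ visible brackets per potential. This set is finite and computable. Put
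$$\mathcal V(X)=\{G\in\mathcal G(\Sigma(X)) : X\subseteq\Phi(G)\}.$$
For $g=1$, Lemma 3 constructs a product with $\Phi(G_1\otimes G_2)=\Phi(G_1)\cap\Phi(G_2)$.

> **Algorithm INT** (intersect)
> **Input:** $\sigma[i]$, with set of members $X$.
> 1. List $\mathcal V(X)=\{G_1,\dots,G_n\}$ in a fixed order.
> 2. Return $G_1\otimes\dots\otimes G_n$.

**Fig. 1.** *Inference from incomplete DS*

*Remark 1.* For $(h,g,e)=(1,1,0)$ the product creates no new names. It also preserves purely dispersed sides, so the construction can be restricted to them. With Proposition 1, this gives Theorems 2 and 3 of [3] as special cases. Unlike the algorithms of [3], **INT** performs an exhaustive search, and we claim no efficiency for it.

*Remark 2.* Condition 2 of Definition 3 serves only to keep the product normal. If it is dropped, both of our theorems remain true, except that the hypotheses of **INT** may repeat a plain name $K$ times or more.

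*Remark 3.* It matters that repetitions are counted over a whole side, as in [3]. Let $d_1,d_2$ share a label. Assign $[d_1]$ and $[d_2]$ to a word $a$, and assign to $b$ the alternating types $[S/d_1/d_2/d_1/\cdots]$ with at most $n$ arguments. No name is repeated consecutively. As $n$ grows, these grammars have a limit point, given by $b\mapsto[S/d_1^*]$. So under the consecutive reading of [2], even ordinary learnability fails for $h=2$.

## 5 Incremental Learning from Strings

Fix an *inventory*: a finite set $\mathbf C$ of local names containing $S$, a finite set $\mathbf V$ of valency names, and a bound $p$ on the length of potentials. Let $T$ be the finite set of normal types over this inventory. Let $Q$ be the set of subsets of $T$, and put $r=|Q|^2$.

A *lexicon* is a map $f$ from words to $Q$ that takes the value $\emptyset$ outside a finite vocabulary. The class $\mathcal{CDG}^K[\mathbf C,\mathbf V,p]$ consists of the lexicons, up to strong equivalence. The vocabulary is unbounded and is not given to the learner.

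**Theorem 2.** *For every inventory, $\mathcal{CDG}^K[\mathbf C,\mathbf V,p]$ is incrementally learnable from strings by an algorithm with the following properties.*

1. *Each hypothesis is computed in time polynomial in the size of the data read.*
2. *Every target with vocabulary $W$ has a set of $O(|W|^r)$ observations of bounded length such that, once they have appeared, the hypothesis is correct, belongs to the class and no longer changes.*

*The constants depend only on $K$ and the inventory. Apart from the time bound, the same holds for incomplete DS under any labelling of the inventory, in particular for wholly unlabelled DS.*

The proof is in the Appendix. A product is no longer available, since two grammars may analyse one string by different trees. Instead, the learner generalizes only when the sample certifies that it is safe to do so.

Let $\Psi$ be $L$ or $\Phi$. An observation is a sentence with a *decoration* of its positions. For $L$ the decoration is empty. For $\Phi$ it comes from a DS over $\mathbf C,\mathbf V$ with at most $p$ ends of discontinuous arcs per position. There are finitely many decorations of each length. A map on words acts on observations and leaves the decoration unchanged.

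Let $U$ be the observation set of the grammar with vocabulary $Q$ that assigns to each "word" $q\in Q$ the set of types $q$. For every lexicon $f$,
$$x\in\Psi(f)\iff f(x)\in U. \tag{1}$$

**Definition 6.** *A* witness *for $R\subseteq Q\times Q$ is an observation over the vocabulary $R$ whose first projection is in $U$ and whose second projection is not. Let $\ell\ge1$ be least such that every $R$ with a witness has one of length at most $\ell$. It exists because there are finitely many $R$.*

*An observation is* short *if it has length at most $\ell$ and at most $r$ distinct words. A lexicon $f$ is* certified *for $X$ if $X\subseteq\Psi(f)$ and every short member of $\Psi(f)$ is in $X$.*

There are exponentially many lexicons over the set $W_X$ of words of $X$. The learner examines only the following ones.

**Definition 7.** *Let $Z\subseteq W_X$ and let $\iota:Z\to Q$ be injective. A word $z\in Z$* matches *$w\in W_X\setminus Z$ if, for every short $x$ over $Z\cup\{w\}$,*
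$$x\in X\iff x[w:=z]\in X .$$
*Suppose that every such $w$ has a match. Extend $\iota$ by giving $w$ the value of its first match, and by $\emptyset$ outside $W_X$. The lexicons obtained in this way are the* candidates *for $X$.*

Lemma 8 constructs a normal CDG $f\oplus X$ whose observation set is $\Psi(f)\cup X$.

> **Algorithm COR** (certify or record)
> Start with the empty lexicon $F$ and with $X=\emptyset$. For each new observation $x$:
> 1. Add $x$ to $X$.
> 2. If $F$ is not certified for $X$ and some candidate is, let $F$ be the first such candidate.
> 3. If $F$ is certified for $X$, output $F$. Otherwise output $F\oplus X$.

**Fig. 2.** *Inference from strings*

*Remark 4.* The exponent $r$ is explicit, though large. The integer $\ell$ is built into **COR**, and Definition 6 gives no way to compute it. For $\Phi$ this is inherent: no faithful learner can take the inventory as input, because the grammars in the proof of Lemma 6 lie in an inventory computed from $M$.

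An algorithm that does take the inventory as input is obtained as follows. At step $i$, estimate $\ell$ using only the witnesses of length at most $\log_2 i$, and rerun **COR** with this estimate. For strings and each fixed inventory, this takes polynomial time. It agrees with **COR** from step $2^\ell$ on, whatever the target and its vocabulary.

**Proposition 2.**

1. *Let $|\mathbf C|\ge2$, $|\mathbf V|\ge1$ and $p\ge2$. If any one of the three bounds is removed, the class is not learnable from strings, even non-incrementally.*
2. *The exponent in Theorem 2(2) cannot be made independent of the inventory.*
3. *An incremental learner cannot keep all its hypotheses in the target class when $h\ge2$ in Theorem 1, or when $|\mathbf C|\ge3$ in Theorem 2 for strings.*

In particular, Remark 3 of [3] has to be read with fixed sets of names.

## 6 Conclusion

Incremental learning of dispersed and choice iteration does not need complete dependency structures. It tolerates bounded ambiguity of projective labels and the erasure of a bounded part of the discontinuous dependencies. Ambiguous labels on visible discontinuous dependencies separate it from ordinary learning in the limit. Over a fixed inventory, strings alone suffice, with polynomial time and data.

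We leave open whether a single algorithm, given the inventory as input, can learn from strings incrementally from the very first step.

## APPENDIX

We may assume that targets are normal and respect the bounds of their class. A CDG has finitely many DS of each length, and they can be listed. So membership in $L(G)$ and in $\Phi(G)$ is decidable.

### Proof of Theorem 1

**Lemma 1.** *Let $h,g,e$ be finite and $G\in\mathcal{CDG}^K(h,g,e)$.*

1. *For every finite nonempty $X\subseteq\Phi(G)$, some $G'\in\mathcal V(X)$ satisfies $\Phi(G')\subseteq\Phi(G)$.*
2. *Along a training sequence for $G$, the set $\mathcal V(X)$ is eventually constant. Every member $G'$ of its final value satisfies $\Phi(G')\supseteq\Phi(G)$, with equality for at least one.*

*Proof.* (1) Let $p$ be the number recorded in $\Sigma(X)$. Keep only the words of $\Sigma(X)$. Keep a type only if it has at most $p$ visible brackets and its head, plain items and visible brackets have labels in $\Sigma(X)$. In the standard forms of its sides, delete the iterated names whose labels are outside $\Sigma(X)$. This gives $G'\in\mathcal G(\Sigma(X))$ with $\Delta(G')\subseteq\Delta(G)$.

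Consider a DS of $G$ whose observation is in $X$. The head, plain items and visible brackets of each type it uses all show in that observation. So the type is kept. The vicinity is still an instance of it, since all its local names have labels in $\Sigma(X)$. Hence $X\subseteq\Phi(G')$.

(2) The signature grows, and it is bounded by the words, labels and potential lengths of $G$. Once it is constant, $\mathcal V(X)$ decreases inside a finite set, so it becomes constant too. Members of the final set generate every example. Equality for one of them follows from (1). ∎

**Lemma 2.** *$\mathcal{CDG}^K(h,g,e)$ is learnable if and only if $h,g,e$ are finite.*

*Proof.* Suppose that they are finite. At step $i$, output the member of $\mathcal V(X)$ with the fewest observations of length at most $i$, breaking ties in a fixed order. Consider the final set of Lemma 1. For all large $i$, each member that generates more than $\Phi(G)$ has a strictly larger count than the correct members, which all have the same count. So the output stabilizes on the first correct member.

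For the converse, let $n\ge1$ and consider the following normal grammars, where $0\le j<n$ and $0\le k\le n$:
$$
\begin{array}{llll}
\text{(a)} & b\mapsto[S/d_0], & a\mapsto[d_j/d_{j+1}], & c\mapsto[d_k];\\[2pt]
\text{(b)} & b\mapsto[S/d]^{\nearrow v_0}, & a\mapsto[d/d]^{\searrow v_j\,\nearrow v_{j+1}}, & c\mapsto[d]^{\searrow v_k}.
\end{array}
$$
Both generate the sentences $ba^ic$ with $0\le i\le n$, with a chain as tree. In (b), exactly one bracket is pending between successive words, so the discontinuous arcs join successive words. Deleting the subscripts gives grammars generating the corresponding structures for all $i$.

If $h=\infty$, use (a) with one label for all $d_j$. If $g=\infty$, use (b) with one visible label for all $v_j$. If $e=\infty$, use (b) with silent $v_j$. In each case the class has a limit point. ∎

**Lemma 3.** *Let $G_1,G_2$ be normal CDG whose visible valency names all have index 1. One can construct a normal CDG $G_1\otimes G_2$ with the same property such that $\Phi(G_1\otimes G_2)=\Phi(G_1)\cap\Phi(G_2)$.*

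*Proof.* Rename the silent names so that the two grammars share none. Let $\Pi$ be the set of pairs of local names of $G_1$ and $G_2$ with a common label. We regard such a pair as a name with that label. Pairs of indices are coded by integers, with $(1,1)$ coded by 1. Thus $(S,S)$ is the axiom.

*Sides.* Let $\alpha=A_0^*a_1\cdots a_mA_m^*$ and $\alpha'=B_0^*b_1\cdots b_nB_n^*$ be normal. The words over $\Pi$ whose projections lie in $\alpha$ and $\alpha'$ are recognized by the product automaton. Its states are the pairs $(i,j)$, with $(0,0)$ initial and $(m,n)$ final. Its transitions from $(i,j)$ are the following, restricted to letters of $\Pi$:

- a loop on $A_i\times B_j$;
- a step to $(i+1,j)$ on $\{a_{i+1}\}\times B_j$;
- a step to $(i,j+1)$ on $A_i\times\{b_{j+1}\}$;
- a step to $(i+1,j+1)$ on $(a_{i+1},b_{j+1})$.

There are finitely many labelled sequences of steps from $(0,0)$ to $(m,n)$. Each defines a side in standard form: its letters are the plain items, and the loop sets of the visited states are the iterations. Let $\alpha\otimes\alpha'$ be the set of these sides. Their union is the language of the automaton.

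These sides are normal. Take a plain item $\pi$ of one of them. By symmetry, assume that its first component $a$ is plain in $\alpha$. Then $a$ lies in no $A_i$, so $\pi$ lies in no loop set. For the same reason, every step on $\pi$ passes a plain occurrence of $a$ in $\alpha$. So the sequence has fewer than $K$ such steps. If $\alpha$ and $\alpha'$ are purely dispersed, all loop sets coincide and the new sides are purely dispersed.

*Types.* Suppose that a word has the type $[\alpha\backslash d/\beta]^{PN}$ in $G_1$ and $[\alpha'\backslash d'/\beta']^{PN'}$ in $G_2$. Here $(d,d')\in\Pi$, the visible part $P$ is common, and $N,N'$ are silent. In $G_1\otimes G_2$, give this word all the types
$$[\gamma\backslash(d,d')/\delta]^{PNN'},\qquad \gamma\in\alpha\otimes\alpha',\quad\delta\in\beta\otimes\beta'.$$

*Correctness.* Take a DS of the product. Project its local names on the first component and delete the silent arcs of $G_2$. The result is a DS of $G_1$ with the same observation. The same holds for $G_2$.

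Conversely, let $D_1\in\Delta(G_1)$ and $D_2\in\Delta(G_2)$ have the same observation. They have the same sentence and the same tree. They also have the same named visible discontinuous arcs, because there the label determines the name. Put the pair of names on each tree arc, keep the visible discontinuous arcs, and add the silent arcs of both structures. The arcs with any one valency name are those of $D_1$ or those of $D_2$, so the result is a DS. Each of its vicinities is an instance of a product of the two types used at that position. ∎

**Lemma 4.** *If $h,e$ are finite and $g=1$, then **INT** learns $\mathcal{CDG}^K(h,g,e)$ incrementally. Its hypothesis generates all observations generated by that of any faithful learner.*

*Proof.* By Lemmas 3 and 1(1), the hypothesis on $X$ has the observation set
$$\bigcap_{G'\in\mathcal V(X)}\Phi(G')=\bigcap\{\Phi(G): G\in\mathcal{CDG}^K(h,1,e),\ X\subseteq\Phi(G)\}.$$
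The right-hand side contains $X$, grows with $X$ and is contained in the observation set of the target. By Lemma 1(2), the output stabilizes on a correct grammar. The last assertion follows from (F). ∎

It remains to treat $g\ge2$. We use the following theorem.

> **Factor theorem** [10, Theorem 4.11]. Let a Petri net be given, with transitions labelled by letters of $\Gamma$ or by the empty word, and with an initial and a final marking. It is decidable whether every word of $\Gamma^*$ is a factor of the label of some run from the initial to the final marking.

A *program* $M$ has finitely many states and two stacks over $\{1,2\}$, initially empty. One state is initial and one is halting. Each non-halting state has one instruction, of one of two forms:

- push a given symbol on a given stack and go to a given state;
- pop a given stack and go to a state determined by the symbol.

We consider only programs whose run never pops an empty stack. Using coded bottom markers, every Turing machine can be effectively turned into such a program, which halts if and only if the machine halts on the empty tape.

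Let $\Gamma=\{\mathit{push}_1,\mathit{pop}_1,\mathit{push}_2,\mathit{pop}_2,\mathit{restart}\}$. A word $y\in\Gamma^*$ is *balanced* if, for each $j$, its letters $\mathit{push}_j$ and $\mathit{pop}_j$ are well bracketed.

The *monitor* of $M$ is a deterministic two-stack automaton reading words over $\Gamma$. It has the states of $M$ and a new state *idle*, in which it starts. It has no move from the halting state. In every other state it acts as follows.

- On $\mathit{restart}$, it goes to the initial state of $M$ and leaves the stacks unchanged.
- On the operation prescribed by its current state, it executes the instruction of $M$.
- On any other operation, it performs that operation, pushing 1 if it is a push, and goes to *idle*.

Let $Y$ be the set of balanced words on which the monitor never enters the halting state. This set is decidable and contains the empty word.

After a restart, and until it next becomes idle or restarts, the monitor reproduces the run of $M$ from empty stacks. Indeed, that run pops only symbols that it has pushed. Two facts follow.

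> **(N)** If $M$ does not halt, then $Y$ contains every balanced word.
>
> **(H)** If $M$ halts after the sequence of operations $\tau$, then no word of $Y$ has the factor $\mathit{restart}\,\tau$.

Code the states of the monitor by distinct words of $\{1,2\}^t$. For a balanced $y$, let $E(y)$ be the incomplete DS on the sentence $byc$ with the following rightward arcs:

- a chain labelled $d$;
- a discontinuous arc labelled $s_j$ from each $\mathit{push}_j$ to its matching $\mathit{pop}_j$;
- $t$ discontinuous arcs, labelled $u_1,\dots,u_t$, between any two successive positions.

**Lemma 5.** *There are $G_0,G_M\in\mathcal{CDG}^K(1,2,0)$ such that*
$$\Phi(G_0)=\{E(y):y\text{ balanced}\},\qquad \Phi(G_0)\cap\Phi(G_M)=\{E(y):y\in Y\}.$$

*Proof.* For a state $q$ with code $k_1\cdots k_t$, put
$$\mathrm{in}(q)={\searrow}(u_1,k_1)\cdots{\searrow}(u_t,k_t),\qquad \mathrm{out}(q)={\nearrow}(u_1,k_1)\cdots{\nearrow}(u_t,k_t).$$
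The grammar $G_M$ has $b\mapsto[S/d]^{\mathrm{out}(\mathit{idle})}$, and $c\mapsto[d]^{\mathrm{in}(q)}$ for every non-halting state $q$. For each move of the monitor from $q$ to $q'$ on a letter $\gamma$, it has
$$\gamma\mapsto[d/d]^{\mathrm{in}(q)\,P\,\mathrm{out}(q')}.$$
Here $P$ is ${\nearrow}(s_j,k)$ if the move pushes $k$ on stack $j$, it is ${\searrow}(s_j,k)$ if the move pops $k$ from stack $j$, and it is empty for a restart.

Let $G_0$ be obtained by setting all indices to 1. Then each word has one type. The tree must be a chain on a sentence $byc$, the $u$-arcs join successive positions, and the $s$-brackets can be matched exactly when $y$ is balanced. This proves the first equality.

A DS of $G_M$ with observation $E(y)$ is given by an index in $\{1,2\}$ for each discontinuous arc of $E(y)$. Every such choice gives a DS, because arcs of $E(y)$ with the same label do not cross. The indices on the $u$-arcs give a code between each two successive words. The index on an $s_j$-arc is at once the symbol pushed at its origin and the symbol popped at its end.

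Hence the vicinities are instances of types of $G_M$ exactly when these data describe the run of the monitor on $y$, from *idle* to a non-halting state. So $E(y)\in\Phi(G_M)$ if and only if $y\in Y$. ∎

**Lemma 6.** *No algorithm with CDG as hypotheses learns $\mathcal{CDG}^K(1,2,0)$ faithfully.*

*Proof.* Suppose that $\mathcal A$ does. Given $M$, compute an enumeration $\sigma$ of $\{E(y):y\in Y\}$, with repetitions allowed. Each prefix of $\sigma$ begins a training sequence for $G_0$, so $H_i=\mathcal A(\sigma[i])$ is defined. By (F) and Lemma 5,
$$\Phi(H_i)\subseteq\{E(y):y\in Y\}.$$
Consequently every DS of $H_i$ has a chain as its tree, and the set $Y_i=\{y\in\Gamma^*: byc\in L(H_i)\}$ is contained in $Y$.

We compute from $H_i$ a Petri net with language $Y_i$. It has a place for each local name, a place for each valency name and direction, and two places *start* and *stop*.

Take $\gamma\in\Gamma$ and an instance $(\varepsilon,n,n',P)$ of a type of $\gamma$, where $n$ and $n'$ are single local names. It gives a transition labelled $\gamma$. The transition consumes a token from $n$ and a token for each closing bracket of $P$. It produces a token in $n'$ and a token for each opening bracket of $P$.

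The instances $(\varepsilon,S,n',P)$ for $b$ give similar transitions with empty label, which consume from *start* instead of $S$. The instances $(\varepsilon,n,\varepsilon,P)$ for $c$ give transitions with empty label that produce a token in *stop*. The initial marking is one token in *start*, and the final marking is one token in *stop*. A run between them is exactly a choice of instances along a chain on some $byc$ such that all brackets match. So the language of the net is $Y_i$.

Using the factor theorem, test for $i=1,2,\dots$ whether every word of $\Gamma^*$ is a factor of a word of $Y_i$.

If $M$ halts, no test succeeds, by (H) and $Y_i\subseteq Y$. If $M$ does not halt, then $\sigma$ is a training sequence for $G_0$, by (N). So some $Y_i$ is the set of all balanced words. Any word over $\Gamma$ becomes balanced when suitable pushes are put before it and suitable pops after it. Hence this test succeeds.

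Non-halting of Turing machines would thus be semi-decidable, a contradiction. ∎

Lemma 2 is part 1 of Theorem 1. Part 2 and the additional assertions follow from Lemmas 2, 4 and 6, since every class with $g\ge2$ contains $\mathcal{CDG}^K(1,2,0)$. ∎

### Proof of Theorem 2

**Lemma 7.** *Let $f,f'$ be lexicons. If $\Psi(f)\not\subseteq\Psi(f')$, then $\Psi(f)\setminus\Psi(f')$ has a short member. Hence, if $f$ is certified for $X$ and $X\subseteq\Psi(f')$, then $\Psi(f)\subseteq\Psi(f')$.*

*Proof.* Let $x\in\Psi(f)\setminus\Psi(f')$, and let $R$ be the set of pairs $(f(w),f'(w))$ for the words $w$ of $x$. By (1), replacing each word of $x$ by its pair gives a witness for $R$. So $R$ has a witness $y$ of length at most $\ell$.

For each pair in $R$, choose one word that has this pair, and substitute these words in $y$. The result has at most $|R|\le r$ distinct words, so it is short. By (1), it lies in $\Psi(f)\setminus\Psi(f')$.

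For the second assertion, every short member of $\Psi(f)$ is in $X$ and thus in $\Psi(f')$. ∎

**Lemma 8.** *From a lexicon $f$ and a finite set $X$ of observations, one can construct in polynomial time a normal CDG $f\oplus X$ with observation set $\Psi(f)\cup X$.*

*Proof.* In $f$, replace $S$ everywhere by a fresh name $S'$ with the same label. For each type with head $S'$, add a copy with head $S$. The observations are unchanged, and $S$ now occurs only as a head.

For each $x\in X$, first put a chain on $x$ if it is a string. Give every arc its own fresh name, respecting its label if it has one. Assign to the word at each position its vicinity, read as a type without iterations. These types are normal, because their names are distinct.

In a DS of the resulting grammar, the type at the root comes from $f$ or from some $x$. The local names are disjoint, so all other types have the same origin. In the second case each fresh local name is the head of exactly one assignment, which forces the tree and the sentence of $x$. Each fresh valency name then occurs in exactly one pair of brackets, which forces the other arcs. ∎

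**Lemma 9.** *Let $X_0$ be the set of short members of $\Psi(f)$, and let $X_0\subseteq X\subseteq\Psi(f)$ with $X$ finite. Then some candidate for $X$ is certified for $X$.*

*Proof.* Let $w$ occur in $\Psi(f)$. Apply Lemma 7 to $f$ and to the lexicon obtained from $f$ by giving $w$ the value $\emptyset$. The short observation obtained must contain $w$, so $w\in W_X$. We may therefore assume that $f$ is $\emptyset$ outside $W_X$.

Choose $Z\subseteq W_X$ such that $f$ maps $Z$ bijectively onto $f(W_X)$, and let $\iota$ be the restriction of $f$ to $Z$. For $w\in W_X\setminus Z$ and $z\in Z$, let $f_w$ be the restriction of $f$ to $Z\cup\{w\}$. Let $f_{w,z}$ be $f_w$ with the value at $w$ changed to $f(z)$.

If $x$ is short and over $Z\cup\{w\}$, then $x[w:=z]$ is short too. Since $X$ and $\Psi(f)$ have the same short members,
$$x\in X\iff x\in\Psi(f_w),\qquad x[w:=z]\in X\iff x\in\Psi(f_{w,z}).$$
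Applying Lemma 7 in both directions gives
$$z\text{ matches }w\iff\Psi(f_w)=\Psi(f_{w,z}). \tag{2}$$
In particular, the $z$ with $f(z)=f(w)$ matches $w$. So $(Z,\iota)$ defines a candidate $f'$.

We show that $\Psi(f')=\Psi(f)$. Let $w\in W_X\setminus Z$ have first match $z$, so that $f'(w)=f(z)$. Take any observation $y$ over $f(W_X)$ and one position of $y$ that carries $f(w)$. Let $y'$ be obtained by putting $f'(w)$ at that position. It is again over $f(W_X)$.

Lift $y$ to an observation $\hat y$ by putting $w$ at the chosen position and the appropriate words of $Z$ elsewhere. Then $f_w(\hat y)=y$ and $f_{w,z}(\hat y)=y'$. By (1) and (2), $y\in U$ if and only if $y'\in U$.

For any $x$ over $W_X$, such changes lead from $f(x)$ to $f'(x)$, one position at a time. So $\Psi(f')=\Psi(f)$ by (1). It follows that $f'$ is certified for $X$. ∎

**Lemma 10.** ***COR** is monotonic, faithful and expansive. As soon as $X$ contains the short observations of the target, it outputs a correct lexicon and never changes it.*

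*Proof.* At each step the output has the observation set $\Psi(F)\cup X$, so the algorithm is expansive.

The lexicon $F$ is empty or was certified for a subset of the current sample. By Lemma 7, $\Psi(F)$ is therefore contained in $\Psi(f')$ for every lexicon $f'$ that generates the current sample. Taking for $f'$ the target gives faithfulness. Taking for $f'$ the next value of $F$, when $F$ changes, gives monotonicity.

Let $f$ be the target and suppose that $X_0\subseteq X$. By Lemma 9, $F$ is certified after instruction 2. Then $X_0\subseteq\Psi(F)$, so $\Psi(f)\subseteq\Psi(F)$ by Lemma 7. Equality follows from faithfulness. This $F$ remains certified for all later samples, so it is never replaced. ∎

It remains to check the bounds. Over $n$ words there are $O(n^r)$ short observations. Together with Lemma 10, this proves part 2.

There are $O(|W_X|^{|Q|})$ pairs $(Z,\iota)$. Building a candidate requires polynomially many look-ups in $X$. By (1), checking that a lexicon is certified requires $|X|+O(|W_X|^r)$ tests of membership in $U$.

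For strings, this is parsing with a fixed CDG, which takes polynomial time (cf. [11]). Explicitly, the sequences of types in $T$ that admit a projective tree form a fixed context-free language. For a string of length $n$, consider the sequences of types assigned to it in which all brackets match. They are recognized by a finite automaton that stores the position and the numbers of pending brackets, with at most $(n+1)(pn+1)^{2|\mathbf V|}$ states. Emptiness of the intersection is decidable in polynomial time. With Lemma 8, this proves part 1. ∎

### Proof of Proposition 2

(1) The grammars (a) and (b) of Lemma 2 generate $\{ba^ic: i\le n\}$, using unboundedly many local names and valency names respectively. With one valency name and unbounded potentials, the same language is generated by
$$b\mapsto[S/d]^{(\nearrow v)^k}\ \ (0\le k\le n),\qquad a\mapsto[d/d]^{\searrow v},\qquad c\mapsto[d].$$
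In all three cases, (a) without subscripts generates the union, which is a limit point.

(2) Let $m\ge2$, $|W|\ge2$ and $x\in W^m$. Both $W^m$ and $W^m\setminus\{x\}$ are generated, with chains as trees, by normal grammars with $2m-1$ local names. Besides $S$, each position after the first has two names, which record whether the preceding words agree with $x$.

Suppose that a learner is correct on $W^m$ as soon as it has seen a set $X_0\subseteq W^m$ that omits $x$. On a training sequence for $W^m\setminus\{x\}$, it would then eventually output only grammars for $W^m$. Hence $X_0$ must contain all $|W|^m$ strings.

(3) Take $m=2$. For incomplete DS, give the two names of the second position the same label, and identify each string with its chain. Every nonempty $X\subseteq W^2$ is an intersection of the languages in (2). By (F) and expansiveness, the hypothesis on $X$ must generate exactly $X$. There are $2^{|W|^2}-1$ such sets.

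On the other hand, there are only $|Q|^{|W|}$ lexicons over $W$. For Theorem 1, Lemma 1(1) reduces a hypothesis in the class to a member of $\mathcal G(\Sigma(X))$ with the same observations. The labels are fixed and there are no visible valencies, so there are again only $2^{O(|W|)}$ such grammars. For large $W$, some $X$ is therefore generated exactly by no grammar of the class. ∎
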